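# THE NUMBER OF MULTIPLIERS IN NECESSARY CONDITIONS FOR BILEVEL DYNAMIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye's necessary conditions for a bilevel dynamic optimization problem express the terminal value of an upper-level adjoint arc as a convex combination of values of lower-level multipliers. We determine how many terms are needed when the right endpoint is free and the upper-level decision is an interior point of a subset of $\mathbb R^n$. One term suffices under Ye's smooth hypotheses. Under her Lipschitz hypotheses the sharp number is $n+1$, even if abnormal multipliers are allowed and the lower-level optimal trajectory is unique. The lower bound follows from a realization theorem. Given a compact set $B\subset\mathbb R^n$ and a nonempty compact subset $A$ of its convex hull, we construct a problem with $3n+8$ states whose upper-level values form exactly $A$ and whose lower-level values form a set arbitrarily close to $B$.

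**Key words.** bilevel dynamic optimization, necessary conditions, Hamiltonian inclusion, maximum principle, limiting subgradients

## 1. Introduction

Consider a leader who selects a vector $z\in Z\subset\mathbb R^n$ and a follower who then solves

$$
P_2(z)\qquad \min\ J_2(z,u)=\int_{t_0}^{t_1}G(t,x(t),z,u(t))\,dt+g(x(t_1))
$$

subject to $\dot x=\phi(t,x,z,u)$, $u(t)\in U(t)$ a.e., and $x(t_0)=x_0$. The leader's problem is

$$
P_1\qquad \min\ J_1(z,u)=\int_{t_0}^{t_1}F(t,x(t),z,u(t))\,dt+f(x(t_1))
$$

over $z\in Z$ and the solutions $(x,u)$ of $P_2(z)$. A minimizer $(z,u)$ is called an optimal strategy. We write $V(z)$ for the value of $P_2(z)$.

Ye [12, Thm. 4.4] derived necessary conditions for $P_1$ by replacing the follower's problem with the constraint $J_2\le V$. The leader's adjoint arc satisfies Clarke's nonsmooth maximum principle. The follower's arcs come from a sensitivity estimate for $V$, based on Clarke and Loewen [3], and satisfy the Hamiltonian inclusion. The transversality conditions at both levels use limiting subgradients. The levels are linked by one equation, which contains a convex combination over $I$ optimal trajectories of the follower and $J$ multipliers for each.

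Our aim is to find out how far this linking equation can be sharpened. There are good reasons to expect that the convex combination can be removed. In smooth static problems it disappears when the lower-level solution map is inner semicontinuous (Dempe, Dutta, and Mordukhovich [4]). Moreover, the constraint $J_2\le V$ always has abnormal multipliers (see Ye and Zhu [14] and Ye [13]), and for smooth data these satisfy Ye's conditions with $I=J=1$.

We show that for Lipschitz data the combination can be neither removed nor shortened below $n+1$ terms. Up to an arbitrarily small error, membership in the convex hull is the only relation between the two sides of the linking equation. For instance, every leader value can be zero while the follower values fill a thin shell at the unit sphere. The examples have a free right endpoint, convex velocity sets, a unique optimal strategy, and a unique optimal trajectory for the follower at the optimal decision. The penalty $J_2-V$ is exact in all of them.

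Counterexamples to the value function approach such as those in [8] concern the failure of partial calmness, which holds here. The earlier work closest to our construction compares adjoint inclusions in single-level control. Kaśkosz and Łojasiewicz [6] showed that the maximum principle and the Hamiltonian inclusion are not equivalent. Loewen and Rockafellar [7] and Ioffe [5] showed, under convexity assumptions, that a single arc satisfies the Hamiltonian and Euler–Lagrange inclusions. For our lower bound, inequivalence is not enough, and neither is the absence of a common arc. We need to control all multipliers of both kinds at a global minimizer. The construction lets several blocks of variables take turns as the scale changes, a device related to Bressan's example on Clarke and Boltyanskii cones [1].

Throughout, the right endpoint is free and the decision $z$ under consideration is interior to $Z$. We keep the basic assumptions (A1)–(A5) of [12]. Thus $Z$ is closed, and $U$ has nonempty compact values and measurable graph. The functions $\phi,F,G$ are measurable in $(t,u)$ and Lipschitz in $(x,z)$ with integrable rank. The functions $f,g$ are locally Lipschitz, and each $P_2(z)$ has an admissible pair. We name the two alternative further hypotheses of [12] as follows.

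* *The Lipschitz case*, (A6)–(A7): $(\phi,G)$ grows at most linearly in $x$, and the sets $(\phi,G)(t,x,z,U(t))$ are convex.
* *The smooth case*, (A6)′–(A7)′: $\phi$ and $G$ are $C^1$ in $(x,z)$, lower semicontinuous in $u$, and integrably bounded together with their $x$-gradients. The sets $(\phi,G)(t,x,z,U(t))+\{0\}\times[0,\infty)$ are convex.

Section 2 recalls the necessary conditions and the facts that we use. In §3 we construct a terminal cost with prescribed subgradients. The realization theorem is proved in §4. In §5 we deduce the sharp number of multipliers and give an example.

## 2. Nonsmooth analysis background

As in [12], $\partial$ denotes the Clarke generalized gradient [2], and $\hat\partial$ denotes the set of limiting subgradients, that is, limits of proximal subgradients. We write $c_+=\max\{c,0\}$. A vector $m$ is a *Fréchet supergradient* of a function $\rho$ at a point $\pi$ where $\rho$ is finite if

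$$\rho(\pi+\Delta)\le\rho(\pi)+\langle m,\Delta\rangle+o(|\Delta|).$$

Fréchet subgradients are defined by the reverse inequality. The following facts are standard.

**PROPOSITION 2.1.** (a) ([10, Cor. 8.47]) *A Fréchet subgradient of a Lipschitz function $g$ is a limiting subgradient. Hence, if $g$ is positively homogeneous, its Fréchet subgradients at all points belong to $\hat\partial g(0)$.*

(b) *The maximum of a compact family of linear functions is differentiable wherever only one of these functions attains it.*

(c) (maximum principle, [11, Thm. 6.2.1]) *Let $(x,u)$ be a strong local minimizer of a control problem with data $\phi,G,g$ as in the basic assumptions, with free right endpoint and with $x(t_0)$ restricted to an affine subspace. Then there is an arc $p$ such that $-\dot p\in\partial_x(p\cdot\phi-G)$ and $u(t)$ maximizes $p\cdot\phi-G$ over $U(t)$ a.e., $p(t_0)$ is normal to the subspace, and $-p(t_1)\in\hat\partial g(x(t_1))$.*

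Put

$$H_1(t,x,z,p,u;\lambda,r)=p\cdot\phi-rG-\lambda F,\qquad H_2(t,x,z,p)=\sup_{u\in U(t)}\{p\cdot\phi-G\}.$$

A *follower multiplier* along an optimal trajectory $x$ of $P_2(z)$ is an arc $(p,q)$ satisfying

$$(-\dot p,-\dot q,\dot x)\in\partial_{(x,z,p)}H_2\ \text{ a.e.},\qquad -p(t_1)\in\hat\partial g(x(t_1)),\qquad q(t_1)=0. \tag{1}$$

Its *value* is $Q(p,q)=-q(t_0)$. Let $Y$ be the set of optimal trajectories, and let $QM^1(Y)$ be the set of values of all follower multipliers along them.

A *leader multiplier* for a strategy $(z,u)$ with trajectory $x$ is a nonzero collection $(\lambda,r,p,\eta)$, with $\lambda,r\ge0$ and arcs $p,\eta$, such that

$$-(\dot p,\dot\eta)\in\partial_{(x,z)}H_1(t,x(t),z,p(t),u(t);\lambda,r)\quad\text{a.e.}, \tag{2}$$

$$u(t)\ \text{ maximizes }\ H_1(t,x(t),z,p(t),\cdot\,;\lambda,r)\ \text{ over }U(t)\quad\text{a.e.}, \tag{3}$$

$$\eta(t_0)=0,\qquad -p(t_1)\in\lambda\hat\partial f(x(t_1))+r\hat\partial g(x(t_1)). \tag{4}$$

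When $r>0$, its *value* is $\eta(t_1)/r$.

The constraint qualification of [12] holds automatically for a free endpoint [12, Rem. 4.1]. The results of that paper then read as follows.

**PROPOSITION 2.2** (Ye [12, Thms. 3.1 and 4.4]). *In both the Lipschitz and the smooth case, $V$ is Lipschitz near $z$ and $\hat\partial V(z)\subset QM^1(Y)$. If $(z,u)$ is an optimal strategy, there are a leader multiplier, trajectories $x_i\in Y$, follower multipliers $(p^{ij},q^{ij})$ along $x_i$, and weights $\lambda_{ij}\ge0$ with sum one, such that*

$$\eta(t_1)=r\sum_{i=1}^{I}\sum_{j=1}^{J}\lambda_{ij}\,Q(p^{ij},q^{ij}). \tag{5}$$

## 3. Subgradients of the terminal cost

Fix a compact set $B\subset\mathbb R^n$, a nonempty compact set $A\subset\operatorname{co}B$, and $\delta\in(0,1/4]$. Put

$$B_\delta=\{(1-\theta)b+\theta a:\ a\in A,\ b\in B,\ 0\le\theta\le\delta\}.$$

This set contains $B$, has the same convex hull, and lies within distance $\delta\operatorname{diam}B$ of $B$. The state will be

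$$x=(y,s,w,\xi,\xi')\in\mathbb R^3\times\mathbb R^3\times\mathbb R^n\times\mathbb R^{n+1}\times\mathbb R^{n+1}.$$

For a function $g$ of $x$, let $\Sigma(g)$ be the set of triples $(\alpha,\beta,\omega)$ such that $(-\alpha,-\beta,\omega)$ is the $(y,s,w)$-part of an element of $\hat\partial g(0)$. In §4 the adjoint inclusions (2) and (1) will reduce, respectively, to

$$|\alpha_l|\le|\beta_l-1|,\qquad l=1,2,3, \tag{6}$$

$$|\alpha_l|\le|\beta_l|,\qquad l=1,2,3. \tag{7}$$

**THEOREM 3.1.** *There is a positively homogeneous Lipschitz function $g$, piecewise linear if $A$ and $B$ are finite, such that*

(a) *$g(y,s,0,0,0)\ge0$ whenever $s_l=|y_l|$ for all $l$;*

(b) *$\{\omega:(\alpha,\beta,\omega)\in\Sigma(g)\text{ for some }\alpha,\beta\text{ satisfying (6)}\}=A$;*

(c) *$\{\omega:(\alpha,\beta,\omega)\in\Sigma(g)\text{ for some }\alpha,\beta\text{ satisfying (7)}\}=B_\delta$.*

The proof rests on an auxiliary function of $\pi=(y,s,\zeta)\in\mathbb R^7$, which we study first. Set $N=2/\delta\ge8$, $\varepsilon=1/(2N)$, and

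$$X_l=\varepsilon|y_l|,\qquad e_l=s_l-|y_l|,\qquad h_l=|e_l|.$$

Let $(i,j,k)$ run over the permutations of $(1,2,3)$. We define nine *pieces*, each a function on a closed cone. Three are of the form

$$\rho_i=5Nh_i+X_j+X_k\quad\text{on}\quad D_i=\{X_i\le h_i,\ \ \max(X_j,X_k)\le8h_i\}.$$

The other six are

$$\rho_{ijk}=e_j+NX_j+(N-2)X_k$$

on

$$D_{ijk}=\{X_i\le h_i\le X_j,\ \ e_j\le X_j,\ \ X_k\le4X_j,\ \ X_j+X_k\le\zeta_++16h_i\}.$$

Let $\rho(\pi)$ be the largest value of the pieces defined at $\pi$, and $-\infty$ if there are none. This function is upper semicontinuous, positively homogeneous, and nondecreasing in $\zeta$, and $\rho(0,0,\zeta)=0$. On their domains, $\rho_i\le(5N+16)h_i$ and $\rho_{ijk}\le(N+1)(X_j+X_k)$. Hence

$$\rho\le32N(h_1+h_2+h_3+\zeta_+). \tag{8}$$

In $\rho_{ijk}$, block $j$ will rule out (6), and block $k$ will rule out (7) unless the slope in $\zeta$ is large. Block $i$ keeps the piece available when $\zeta=0$. The first lemma shows that another piece takes over before a constraint can interfere with these roles.

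**LEMMA 3.2.** *Let $(y,s)\ne0$. If $\rho_i$ attains $\rho(\pi)$, then $\max(X_j,X_k)<8h_i$. If $\rho_{ijk}$ attains $\rho(\pi)$, then $h_i<X_j$, $e_j<X_j$, and $X_k<4X_j$.*

*Proof.* In each case of equality we exhibit a piece with a strictly larger value.

Suppose first that the piece is $\rho_i$ with $h_i=0$, or $\rho_{ijk}$ with $X_j=0$. Then $y=0$ and the value is at most zero. Some $h_l$ is positive, so $\pi\in D_l$ and $\rho_l>0$.

Next let $\pi\in D_i$ with $X_k\le X_j=8h_i$ and $h_i>0$. Since $N\ge8$,

$$\rho_i\le(5N/8+2)X_j\le(N-1)X_j.$$

If $h_j\ge X_j$, then $\pi\in D_j$ and $\rho_j\ge5NX_j$. If $h_j<X_j$, then $\pi\in D_{ijk}$ and $\rho_{ijk}>(N-1)X_j$.

Finally let $\pi\in D_{ijk}$ with $X_j>0$. Then $\rho_{ijk}\le(5N-7)X_j$, and there are four cases.

* If $h_i=X_j$, then $\pi\in D_i$ and $\rho_i\ge5NX_j$.
* If $e_j=X_j$, then $\pi\in D_j$ and $\rho_j\ge5NX_j$.
* If $X_k=4X_j$ and $h_k\ge X_k$, then $\pi\in D_k$ and $\rho_k\ge20NX_j$.
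* If $X_k=4X_j$ and $h_k<X_k$, then $\pi\in D_{ikj}$ and $\rho_{ikj}>(N-1)X_k+(N-2)X_j=(5N-6)X_j$. □

**LEMMA 3.3.** *Let $(\alpha,\beta,\nu)$ be a Fréchet supergradient of $\rho$ at a point with $\zeta\ge0$. Then*

(i) *either $\nu=0$, or $\beta_j=1$ and $|\alpha_j|\ge1/2$ for some $j$;*

(ii) *$\varepsilon\min\{1,\operatorname{dist}(\nu,[N-2,N])\}\le\max_l(|\alpha_l|-|\beta_l|)_+$.*

*Proof.* There is no supergradient where $(y,s)=0$, because $\rho(0,(\tau,0,0),\zeta)\ge5N|\tau|$. So Lemma 3.2 applies to a piece attaining $\rho$. If a short segment from $\pi$ in direction $\Delta$ stays in the domain of that piece, then $\langle(\alpha,\beta,\nu),\Delta\rangle$ is at least the derivative of the piece in direction $\Delta$. Choose signs $\sigma_l=\pm1$ with $\sigma_ly_l=|y_l|$.

Suppose the piece is $\rho_i$. All small changes of $(y_j,s_j,\zeta)$ stay in $D_i$, and they change $\rho_i$ by at least $\varepsilon\sigma_j\Delta y_j$. Thus $(\alpha_j,\beta_j,\nu)=(\varepsilon\sigma_j,0,0)$, which gives both assertions.

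Suppose the piece is $\rho_{ijk}$. We may change $s_j$ and $s_k$ in either direction, and we may increase $\zeta$. Hence

$$\beta_j=1,\qquad\beta_k=0,\qquad\nu\ge0.$$

Since $X_j>0$, we may decrease $|y_j|$ by a small $\tau>0$ while decreasing $\zeta$ by $\varepsilon\tau$. This gives $-\sigma_j\alpha_j-\varepsilon\nu\ge1-N\varepsilon$, and therefore

$$|\alpha_j|\ge\tfrac12,\qquad|\alpha_j|-|\beta_j|\ge\varepsilon(\nu-N).$$

Since $\zeta\ge0$, we may increase $|y_k|$ by $\tau$ while increasing $\zeta$ by $\varepsilon\tau$. This gives $\sigma_k\alpha_k+\varepsilon\nu\ge(N-2)\varepsilon$, and therefore

$$|\alpha_k|-|\beta_k|\ge\varepsilon(N-2-\nu).$$

Both assertions follow. □

*Proof of Theorem 3.1.*

*Step 1: linear majorants at two points.* Let

$$\pi^1=\big((1,1,1),(0,1,1),1\big),\qquad\pi^2=\big((1,17/\varepsilon,0),(2,17/\varepsilon,0),1\big).$$

At $\pi^1$ we have $X=(\varepsilon,\varepsilon,\varepsilon)$ and $e=(-1,0,0)$. This point is interior to $D_1$ and lies in no other domain. Near it, $\rho$ is the linear function with coefficients

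$$\alpha=(5N,\varepsilon,\varepsilon),\qquad\beta=(-5N,0,0),\qquad\nu=0. \tag{9}$$

These satisfy (6).

At $\pi^2$ we have $X=(\varepsilon,17,0)$ and $e=(1,0,0)$. The only domain containing this point is $D_{123}$, and its last constraint holds with equality. For each $\nu\in[N-2,N]$ we thus have, near $\pi^2$,

$$\rho\le\rho_{123}+\nu(\zeta+16h_1-X_2-X_3)\le e_2+(N-\nu)X_2+\nu(\zeta+16h_1),$$

with equality at $\pi^2$. Near $\pi^2$ the right side is the linear function with coefficients $(\alpha,\beta,\nu)$, where

$$\alpha=(-16\nu,\,-1+\varepsilon(N-\nu),\,0),\qquad\beta=(16\nu,1,0). \tag{10}$$

These satisfy (7).

Let $\ell$ be any of the linear functions (9), (10), and let $\pi^*$ be the corresponding point. There is $\kappa>0$, independent of $\ell$, such that $\rho\le\ell$ when $\|\pi-\pi^*\|_1\le2\kappa$. By (8), $\rho-\ell$ is bounded above by a fixed multiple of $\|\pi\|_1$. Consequently, for some $K_0$ independent of $\ell$,

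$$\rho(\pi)\le\ell(\pi)+K_0(\|\pi-\pi^*\|_1-\kappa)_+\qquad\text{for all }\pi. \tag{11}$$

*Step 2: definition of $g$.* Choose $K$ larger than the Lipschitz ranks, in the norm $\|\cdot\|_1$, of the right sides of (8) and (11). Form the Pasch–Hausdorff envelope (cf. [10, Ex. 9.11])

$$R(\pi)=\max_{\pi'}\{\rho(\pi')-K\|\pi-\pi'\|_1\}. \tag{12}$$

The maximum is attained, by (8) and upper semicontinuity. The function $R$ is the least $K$-Lipschitz majorant of $\rho$, so it also satisfies (8) and (11). In particular $R(\pi^*)=\ell(\pi^*)$.

Like $\rho$, the function $R$ is positively homogeneous and nondecreasing in $\zeta$. It is also piecewise linear. Indeed, fixing the signs of $y_l,e_l,\zeta$ splits the pieces into linear functions on polyhedral cones, so $R$ is a finite maximum of concave polyhedral functions.

For $c\in\mathbb R^n$, let $\bar c=(c,1)/|(c,1)|\in\mathbb R^{n+1}$. Distinct points $c$ give distinct unit vectors. Define

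$$\psi_a(w,\xi')=\frac1N\max_{b\in B}\{\langle a-b,w\rangle+\langle\bar b,\xi'\rangle_+\},$$

$$g(x)=\min_{a\in A}\{\langle a,w\rangle-\langle\bar a,\xi\rangle-R(y,s,\psi_a(w,\xi'))\}.$$

Then $g$ is positively homogeneous and Lipschitz, and it is piecewise linear when $A$ and $B$ are finite. Since $g(y,s,0,0,0)=-R(y,s,0)$, assertion (a) follows from (8). The hypothesis $A\subset\operatorname{co}B$ gives $\psi_a\ge0$.

*Step 3: the inclusions $\subset$ in* (b) *and* (c). Let $(-\alpha,-\beta,\omega)$ be the $(y,s,w)$-part of a proximal subgradient of $g$ at a point $x$. Choose $a$ attaining the minimum in $g$, and then $b$ attaining the maximum in $\psi_a$. Put $\zeta=\psi_a(w,\xi')\ge0$ and $c=(a-b)/N$. Since $R$ is nondecreasing in its last argument,

$$g(y',s',w',\xi,\xi')\le\langle a,w'\rangle-\langle\bar a,\xi\rangle-R(y',s',\zeta+\langle c,w'-w\rangle),$$

with equality at $x$. Hence $(\alpha,\beta,a-\omega)$ is a Fréchet supergradient at $(y,s,w)$ of

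$$(y',s',w')\mapsto R(y',s',\zeta+\langle c,w'-w\rangle).$$

This function is constant along the $w'$-directions orthogonal to $c$. If $c=0$, it follows that

$$\omega=a=b. \tag{13}$$

If $c\ne0$, it follows that there is $\nu$ such that

$$\omega=a+\frac{\nu}{N}(b-a) \tag{14}$$

and $(\alpha,\beta,\nu)$ is a Fréchet supergradient of $R$ at $\pi=(y,s,\zeta)$.

In the second case let $\pi'$ attain the maximum in (12). Its last coordinate is at least $\zeta$, because $\rho$ is nondecreasing in that coordinate. Moreover,

$$\rho(\pi'+\Delta)-\rho(\pi')\le R(\pi+\Delta)-R(\pi)\qquad\text{for all }\Delta.$$

Thus $(\alpha,\beta,\nu)$ is a Fréchet supergradient of $\rho$ at $\pi'$, and Lemma 3.3 applies to it.

Now let $(\alpha,\beta,\omega)\in\Sigma(g)$. It is a limit of triples $(\alpha^m,\beta^m,\omega^m)$ of the kind just considered. If (13) occurs infinitely often, then $\omega\in A\cap B$, and both inclusions hold. We may therefore assume (14) for all $m$, with data $a^m,b^m,\nu^m$.

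If the limit satisfies (6), the second alternative in Lemma 3.3(i) fails for large $m$. Then $\nu^m=0$ and $\omega^m=a^m$, so $\omega\in A$.

If the limit satisfies (7), Lemma 3.3(ii) gives $\operatorname{dist}(\nu^m,[N-2,N])\to0$. Along a subsequence we obtain (14) in the limit, with $a\in A$, $b\in B$, and $0\le1-\nu/N\le\delta$. So $\omega\in B_\delta$.

*Step 4: the reverse inclusions.* Fix $a_0\in A$ and $b_0\in B$. Take $(\alpha,\beta,\nu)$ from (9) or (10), with corresponding point $\pi^*=(y^*,s^*,1)$, and put

$$x^*=(y^*,s^*,0,\bar a_0,N\bar b_0).$$

All the functions $\psi_a$ equal one at $x^*$, and they have a common Lipschitz rank. Inequality (11) for $R$ therefore gives, near $x^*$,

$$g(x)\ge-\langle\alpha,y\rangle-\langle\beta,s\rangle-\max_{a\in A,\,b\in B}\Big\{\langle\bar a,\xi\rangle-\langle a,w\rangle+\frac\nu N\big(\langle a-b,w\rangle+\langle\bar b,\xi'\rangle_+\big)\Big\},$$

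with equality at $x^*$. At that point the maximum requires $a=a_0$. If $\nu>0$, it also requires $b=b_0$, for which the argument of the positive part is positive. By Proposition 2.1(b), the right side is differentiable at $x^*$, so its gradient is a Fréchet subgradient of $g$. Proposition 2.1(a) yields

$$\Big(\alpha,\ \beta,\ a_0+\frac\nu N(b_0-a_0)\Big)\in\Sigma(g).$$

The choice (9) produces every point of $A$, and the choices (10) produce every point of $B_\delta$. □

## 4. Multipliers in the necessary conditions

We can now prescribe both sides of (5).

**THEOREM 4.1.** *Let $B\subset\mathbb R^n$ be compact, let $A\subset\operatorname{co}B$ be nonempty and compact, and let $0<\delta\le1/4$. There is a problem $P_1$ in the Lipschitz case, with $3n+8$ states, a free right endpoint, and $Z$ the closed unit ball, that has the following properties.*

(a) *It has a unique optimal strategy $(0,\bar u)$, and $P_2(0)$ has a unique optimal trajectory. The pair $(0,\bar u)$ also minimizes $J_1+(J_2-V)$ over all decisions and controls.*

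(b) *Every leader multiplier for $(0,\bar u)$ has $r>0$, and the set of their values is $A$. Each value occurs with $\lambda=r=1$.*

(c) *$QM^1(Y)=B_\delta$.*

*The functions $\phi$ and $G$ are affine in $u$ and piecewise affine in $(x,z)$. Only the terminal cost $g$ depends on $A,B,\delta$, and it is piecewise linear if $A$ and $B$ are finite.*

*Proof.* Take $[t_0,t_1]=[0,2]$, $x_0=0$, and $g$ from Theorem 3.1. The control is $u=(v,u_0)\in\mathbb R^3\times\mathbb R$. The states $\xi$ and $\xi'$ have zero derivative. The remaining data of the follower are as follows.

| | $U(t)$ | $\dot y$ | $\dot s_l$ | $\dot w$ | $G$ |
|---|---|---|---|---|---|
| $0\le t\le1$ | $[-1,1]^3\times[0,1]$ | $v$ | $0$ | $z$ | $u_0+\lVert y\rVert_1$ |
| $1<t\le2$ | $\{0\}\times[0,1]$ | $0$ | $\lvert y_l\rvert$ | $0$ | $u_0\lVert y\rVert_1$ |

The leader has $f=0$ and $F=\min\{|z|^2,1\}-u_0$. The basic assumptions and the growth condition are immediate. The sets $(\phi,G)(t,x,z,U(t))$ are affine images of boxes, so they are compact and convex.

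(a) For $z=0$, every trajectory ends with $s_l=|y_l|$ and $(w,\xi,\xi')=0$. By Theorem 3.1(a),

$$J_2(0,u)\ge\int_0^1(u_0+\|y\|_1)\,dt.$$

The zero control has cost zero. Hence $V(0)=0$, and $x\equiv0$ is the only optimal trajectory. Let $\bar u$ have $v=0$, with $u_0=0$ on $[0,1]$ and $u_0=1$ on $(1,2]$. It solves $P_2(0)$, and $J_1(0,\bar u)=-1$.

For any $z$ and $u$, replacing $u_0$ by zero on $[0,1]$ leaves the trajectory unchanged. Thus $J_2-V\ge\int_0^1u_0\,dt$, and

$$J_1+(J_2-V)\ge2|z|^2-\int_1^2u_0\,dt\ge-1.$$

So $(0,\bar u)$ solves both $P_1$ and the penalized problem. Any optimal strategy must have $z=0$ and $u_0=1$ a.e. on $(1,2]$. Optimality for the follower then gives $u=\bar u$.

(b) Near $z=0$, the function $H_1$ equals $\lambda(u_0-|z|^2)$ plus

$$\langle p_y,v\rangle+\langle p_w,z\rangle-r(u_0+\|y\|_1)\quad(t\le1),\qquad\sum_l(p_{s_l}-ru_0)|y_l|\quad(t>1).$$

Let $(\lambda,r,p,\eta)$ be a leader multiplier. Condition (3) on $[0,1]$ gives $p_y=0$ there and $\lambda\le r$. By (2), all components of $p$ other than $p_y$ are constant, $\eta(2)=-p_w$, and

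$$|\dot p_{y_l}|\le|p_{s_l}-r|\quad\text{a.e. on }(1,2]. \tag{15}$$

If $r=0$, then $\lambda=0$, and (4) gives $p(2)=0$. It follows that $p$ and $\eta$ vanish identically, which is excluded. Hence $r>0$.

By (4), $(p_y,p_s,p_w)(2)=r(\alpha,\beta,-\omega)$ with $(\alpha,\beta,\omega)\in\Sigma(g)$. Integrating (15) from $p_y(1)=0$ gives (6). By Theorem 3.1(b), $\eta(2)/r=\omega\in A$.

Conversely, given $\omega\in A$, take a subgradient supplied by Theorem 3.1(b). Set

$$\lambda=r=1,\qquad p_y(t)=(t-1)_+\alpha,\qquad\eta(t)=\min\{t,1\}\,\omega,$$

and give the other components of $p$ the constant values that make $-p(2)$ equal to this subgradient. Then (2)–(4) hold.

(c) The Hamiltonian is

$$H_2=\|p_y\|_1+\langle p_w,z\rangle-\|y\|_1\quad(t\le1),\qquad H_2=\sum_lp_{s_l}|y_l|\quad(t>1).$$

Along $x\equiv0$ and $z=0$, the inclusion in (1) requires $0=\dot y\in\partial\|p_y\|_1$ on $[0,1]$, which forces $p_y=0$ there. The inclusion is therefore equivalent to the constancy of all components of $p$ other than $p_y$, together with

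$$p_y=0,\quad\dot q=-p_w\quad(t\le1),\qquad\qquad|\dot p_{y_l}|\le|p_{s_l}|,\quad\dot q=0\quad(t>1).$$

This system has a solution with $(p_y,p_s,p_w)(2)=(\alpha,\beta,-\omega)$ and $q(2)=0$ exactly when (7) holds. In that case $-q(0)=\omega$. Theorem 3.1(c) completes the proof. □

*Remark 4.1.* For $r>0$, equation (5) says that the leader's value lies in $\operatorname{co}QM^1(Y)$. By Theorem 4.1, every pair of compact sets with $\emptyset\ne A\subset\operatorname{co}B$ is a Hausdorff limit of pairs of leader and follower value sets that actually occur. We do not know whether every such pair occurs exactly.

## 5. The number of multipliers and an example

In the next theorem, part (a) is an elementary consequence of the known abnormality of the constraint $J_2\le V$. Part (b) is the lower bound that matches it.

**THEOREM 5.1.** (a) *Suppose that the right endpoint is free and that $(z,u)$ is an optimal strategy with $z\in\operatorname{int}Z$. Then (1)–(5) can be satisfied with $\lambda=0$, $r=1$, and $I=1$. One may take $J=1$ in the smooth case and $J=n+1$ in the Lipschitz case.*

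(b) *For every $n\ge1$ and $\delta\in(0,1/4]$ there is a problem as in Theorem 4.1, with piecewise linear $g$, in which (5) cannot hold with fewer than $n+1$ distinct follower multipliers, whatever the value of $\lambda\ge0$. More precisely, $QM^1(Y)$ lies in the closed unit ball, and for $1\le m\le n$ the distance from any leader value to any convex combination of $m$ follower values is at least*

$$(1-\delta)\sqrt{\frac{n+1-m}{mn}}. \tag{16}$$

*Proof.* (a) Let $x$ be the trajectory of $(z,u)$. In the smooth case, take $p$ from Proposition 2.1(c) applied to $P_2(z)$. With $\lambda=0$ and $r=1$, set

$$q(t)=\int_t^{t_1}\nabla_zH_1\,d\tau,\qquad\eta=q-q(t_0).$$

As a function of $(x,z,p)$, the pseudo-Hamiltonian with control $u(t)$ is a $C^1$ minorant of $H_2$ that touches it at $(x(t),z,p(t))$. Its gradient thus belongs to $\partial H_2$ (cf. [12, §3]). So (1)–(5) hold with one term.

In the Lipschitz case, replace $G(t,x',z',u')$ by

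$$G(t,x',z',u')+\min\{|x'-x(t)|^2,1\},$$

and write $\tilde J_2$ and $\tilde V$ for the new cost and value. The hypotheses are preserved, and $x$ becomes the only optimal trajectory at $z$. Conditions (1)–(4) along $x$ are unchanged, because the added term is smooth near $x(t)$ with zero gradient there. By Proposition 2.2, $\tilde V$ is Lipschitz near $z$, and $\partial\tilde V(z)=\operatorname{co}\hat\partial\tilde V(z)$ lies in the convex hull of the follower values along $x$.

The pair $(z,u)$ minimizes $\tilde J_2(z',u')-\tilde V(z')$. Regard $z'$ as a constant state with free initial value and apply Proposition 2.1(c). This gives (2)–(4) with $\lambda=0$ and $r=1$, and

$$\eta(t_1)\in-\hat\partial(-\tilde V)(z)\subset\partial\tilde V(z).$$

Carathéodory's theorem gives (5) with $I=1$ and $J=n+1$.

(b) Apply Theorem 4.1 with $A=\{0\}$ and with $B=\{b_0,\dots,b_n\}$ the vertices of a regular simplex inscribed in the unit sphere. Every leader value is zero, and

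$$QM^1(Y)=\bigcup_{k=0}^n\,[1-\delta,1]\,b_k.$$

A convex combination of $m$ points of this set has the form $T\sum_k\theta_kb_k$. Here $T\ge1-\delta$, and $\theta$ is a probability vector with at most $m$ nonzero entries. Since $\langle b_k,b_l\rangle=-1/n$ for $k\ne l$,

$$\Big|\sum_k\theta_kb_k\Big|^2=\frac{n+1}{n}\sum_k\theta_k^2-\frac1n\ge\frac{n+1-m}{mn}.$$

This proves (16). The bound is positive for $m\le n$, and every leader multiplier has $r>0$. Hence (5) needs $n+1$ terms. □

*Remark 5.1.* By Maurey's lemma [9], each point in the convex hull of a subset of the Euclidean unit ball is within $1/\sqrt m$ of an average of $m$ points of that subset. Thus (16) has the best possible order for $m\le n/2$. The ratio of the two bounds tends to one as $m/n\to0$ and $\delta\to0$.

*Remark 5.2.* The lower bound persists if (1) or (2) is replaced by any stronger adjoint condition, since this can only remove multipliers. Our state dimension grows with $n$. We do not know whether $n+1$ terms can be needed when the state dimension is bounded.

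*Example.* Let $A=\{0\}$ and let $B$ be the unit sphere. In the problem of Theorem 4.1, every leader multiplier has $r>0$ and $\eta(t_1)=0$, while

$$QM^1(Y)=\{\omega:\ 1-\delta\le|\omega|\le1\}.$$

No convex combination of leader values is a follower value, so the convexification in (5) cannot be moved to the other side. Also, $0\notin\hat\partial V(0)$ by Proposition 2.2. Hence the condition $\eta(t_1)\in r\,\partial V(z)$ of [12, Thm. 4.1] cannot be strengthened to $\eta(t_1)\in r\,\hat\partial V(z)$, even if abnormal multipliers are allowed and the follower's optimal trajectory is unique.
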